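# Nonparametric estimation of time-changed Lévy models from daily highs, lows and closes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_t=Z_{\tau(t)}$, where $Z$ is a Lévy process with Lévy measure $\nu$ and $\tau$ is an unobserved continuous time change that may depend on $Z$. At a fixed sampling frequency the returns of $X$ do not determine $\nu$. We show that adding the high and the low of each period removes this obstruction. If $Z$ oscillates, the law of the low, close and high of one period of finite mean duration determines the Lévy triplet up to the unit of time. The same holds if $e^{\theta Z}$ is a martingale for some $\theta\neq0$, with an integrable maximum over the period. Under exponential moment and non-lattice conditions, and when the average speed of the clock stays away from zero, we estimate $\int\varphi\,d\nu$ for smooth $\varphi$ at the rate $n^{-1/2}$ from $n$ periods, up to that speed. An $\alpha$-Hölder Lévy density is estimated away from the origin at the rate $n^{-\alpha/(2\alpha+7)}$, which is minimax optimal for suitable class constants. The clock need not be independent of $Z$, Markovian, stationary or ergodic.

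**AMS subject classifications:** 60G51; 62G05; 62M05.

**Keywords and phrases:** Lévy processes, random clocks, leverage, low-frequency data, Wiener–Hopf factorization, minimax rates.

## 1. Introduction

A widely used model for a log price is
$$X_t=Z_{\tau(t)},\tag{1.1}$$
where the Lévy process $Z$ generates the shocks and the random clock $\tau$ measures business activity [6, 7]. The statistical problem is to recover the Lévy measure $\nu$ of $Z$ without seeing the clock.

Figueroa-López [10] estimates the integrals $\beta(\varphi)=\int\varphi\,d\nu$, up to the mean speed of the clock, by realized $\varphi$-variations; see also [11]. He assumes that the sampling mesh tends to zero and that $\tau$ integrates an ergodic diffusion independent of $Z$. He notes that independence is a drawback for financial applications, where returns and volatility are correlated.

If both assumptions are dropped, returns cannot determine $\nu$. By Skorokhod's embedding, the daily returns of any centered Lévy process with finite variance are also the daily returns of a time-changed Brownian motion. Identification fails even for independent clocks, and for this reason Belomestny and Trabs [3] take the law of the clock as known. Belomestny [2] allows an unknown independent clock, but needs a multivariate $Z$ with independent components. Rosenbaum and Tankov [18] observe exits from shrinking intervals, which is again a high-frequency scheme. Even for $\tau(t)=t$, the optimal low-frequency rates of Neumann and Reiß [15] are logarithmic when $Z$ has a Brownian part.

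Daily price records, however, usually contain the whole *candle*
$$L_k=\inf_{k-1\le t\le k}(X_t-X_{k-1}),\qquad Y_k=X_k-X_{k-1},\qquad H_k=\sup_{k-1\le t\le k}(X_t-X_{k-1}).$$
We show that with these data both assumptions can be dropped at once.

Throughout, $Z\not\equiv0$ is a Lévy process relative to a filtration $(\mathcal F_t)$ satisfying the usual conditions. The clock is a continuous nondecreasing family of finite stopping times with $\tau(0)=0$. Independent clocks are included, by making them $\mathcal F_0$-measurable. Put $\bar\zeta_n=\tau(n)/n$. Our results are as follows.

(i) Suppose that $Z$ oscillates, or that $e^{\theta Z}$ is a martingale for some $\theta\ne0$ with an integrable maximum over the period. Then the law of one candle of finite mean duration determines the triplet of $Z$ up to the unit of time (Theorem 2.1). No moments of $Z$ are needed in the oscillating case.

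(ii) Under the exponential moment and non-lattice Conditions 3.1, and when $\bar\zeta_n$ stays away from zero, $\bar\zeta_n\beta(\varphi)$ can be estimated at the rate $n^{-1/2}$ for smooth $\varphi$. If $\nu$ has an $\alpha$-Hölder density $s$, then $\bar\zeta_ns$ can be estimated away from the origin at the rate $n^{-\alpha/(2\alpha+7)}$ (Corollary 3.4). A Brownian part is allowed.

(iii) The second rate is minimax optimal when the exponent in the moment conditions is small and their bound is large (Theorem 5.1).

The idea is that a time change does not alter which levels a path crosses. Highs and closes therefore reveal the ascending Wiener–Hopf factor of $Z$, and lows and closes reveal the descending one. The product of the two is the Lévy exponent.

The martingales that we use are due to Silverstein [19]; see also [8]. For Brownian motion they go back to Azéma and Yor [1], and they underlie Rogers' description [16] of the joint law of a martingale and its maximum. Vidmar [22] shows that the law of the entire path up to a stopping time determines a Lévy process. Here we see three numbers, and we do not see the time. Candles have long been used to estimate volatility [12, 14, 17], but we know of no earlier use of them to identify a Lévy measure under an unknown clock.

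Section 2 treats identification. Section 3 constructs the estimators, Section 4 proves their risk bound, and Section 5 proves the lower bound. Three auxiliary lemmas are proved in the appendices.

## 2. Identification of the Lévy exponent

Let $Z$ have triplet $(b,\sigma^2,\nu)$, write $\mathbb Ee^{zZ_t}=e^{t\Psi(z)}$ whenever the expectation exists, and let $\overline Z_t=\sup_{u\le t}Z_u$. We use the following facts from [4, Ch. VI] and [8, (2.3) and Lemma 1]. For compound Poisson processes they are the corresponding facts on random walks [5], [9, Chs. XII and XVIII].

**(F1)** There are Laplace exponents $\kappa_\pm$ of possibly killed subordinators, determined up to positive factors by
$$\frac{\kappa_\pm(\lambda)}{\kappa_\pm(\lambda')}=\exp\int_0^\infty\mathbb E\big[e^{-\lambda'|Z_t|}-e^{-\lambda|Z_t|};\,\pm Z_t>0\big]\frac{dt}t,\qquad\lambda,\lambda'>0,\tag{2.1}$$
and a constant $c_0>0$, such that
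$$-\Psi(z)=c_0\,\kappa_+(-z)\,\kappa_-(z),\qquad z\in i\mathbb R.\tag{2.2}$$
The renewal functions $V_\pm$ are defined by $\int_{[0,\infty)}e^{-\lambda x}dV_\pm(x)=1/\kappa_\pm(\lambda)$.

**(F2)** Let $\mathbf e_p$ be an independent exponential time of rate $p$. For suitable constants $c(p)$, we have $c(p)\mathbb P(\overline Z_{\mathbf e_p}\le x)\to V_+(x)$ at continuity points of $V_+$ as $p\downarrow0$. If $Z$ drifts to $-\infty$, then $V_+$ is proportional to the distribution function of $\overline Z_\infty$. Otherwise $\kappa_+(0)=0$.

**(F3)** If $Z$ does not drift to $+\infty$, its passage time above any $x>0$ has infinite mean, and $V_+(x-Z_t)\mathbf 1_{\{\overline Z_t\le x\}}$ is a martingale for every $x\ge0$.

The candle of $Z$ at a stopping time $T$ is $(L,Y,H)=(\inf_{t\le T}Z_t,\,Z_T,\,\overline Z_T)$.

**Theorem 2.1.** *Let $0<\mathbb ET<\infty$, and assume one of the following:*

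*(a) $Z$ oscillates, that is, $\sup_tZ_t=\infty$ and $\inf_tZ_t=-\infty$ a.s.;*

*(b) $\Psi(\theta)=0$ for some real $\theta\neq0$, and $\mathbb E\sup_{t\le T}e^{\theta Z_t}<\infty$.*

*Let $\tilde Z$ be any Lévy process, with exponent $\tilde\Psi$, and let $\tilde T$ be any integrable stopping time of its filtration. If the candles of $(Z,T)$ and $(\tilde Z,\tilde T)$ have the same law $\mu$, then*
$$\mathbb E\tilde T\cdot\tilde\Psi(iu)=\mathbb ET\cdot\Psi(iu),\qquad u\in\mathbb R.$$

*Proof.* Dynkin's formula gives
$$\mathbb Ee^{zY}-1=\Psi(z)\,\mathbb E\int_0^Te^{zZ_t}dt,\qquad z\in i\mathbb R.\tag{2.3}$$
Hence $\mathbb ET=\lim_{u\to0}(\mathbb Ee^{iuY}-1)/\Psi(iu)$. In particular $Y\not\equiv0$, so $\tilde Z\not\equiv0$ and $\mathbb E\tilde T>0$. It therefore suffices to prove that $\tilde\Psi$ is proportional to $\Psi$. By (2.2), this follows once we show that $\tilde Z$ satisfies the same hypothesis as $Z$, and that under this hypothesis $\mu$ determines $\kappa_\pm$ up to constants.

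Concatenate independent copies of the path of $Z$ on $[0,T]$, with durations $T_j$ and candles $(L_j,Y_j,H_j)$. Since $S_k:=T_1+\dots+T_k\to\infty$, the strong Markov property shows that the result is a copy of $Z$. Its maximum at time $S_k$ is
$$M_k=\max_{j\le k}\,(Y_1+\dots+Y_{j-1}+H_j),\qquad M_0=0,$$
whose law depends only on $\mu$. The same holds for the minimum. In particular, $\mu$ decides whether the process oscillates.

*Case (a).* Rescale time so that $\mathbb ET=1$. Fix $x>0$, let $\varrho$ be the passage time above $x$, and let $N=\min\{k:M_k>x\}$. Then $S_{N-1}\le\varrho\le S_N$. The function $A(t)=\mathbb E(\varrho\wedge t)$ is concave, and it tends to infinity by (F3). We claim that
$$\mathbb E(N\wedge k)\sim A(k),\qquad k\to\infty.\tag{2.4}$$
For $0<\epsilon<1$, Wald's identity gives
$$\mathbb E(N\wedge k)=\mathbb ES_{N\wedge k}\ge\mathbb E(\varrho\wedge S_k)\ge(1-\epsilon)A(k)-k\,\mathbb P(S_k<(1-\epsilon)k),$$
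and the last probability is exponentially small. Conversely, let $S_k'$ be the partial sums of $T_j'=(1-\epsilon)(T_j\wedge y)$. Then
$$S'_{N\wedge k}\le y+\varrho\wedge k+(S'_k-k)^+.$$
The $T'_j$ are bounded with mean less than one, so $\mathbb E(S_k'-k)^+\to0$. Thus $\mathbb ET_1'\cdot\mathbb E(N\wedge k)\le A(k)+O(1)$. Letting $y\to\infty$ and $\epsilon\to0$ proves (2.4).

Abel summation of (2.4) yields $\sum_ke^{-pk}\mathbb P(M_k\le x)\sim p^{-1}\mathbb P(\overline Z_{\mathbf e_p}\le x)$ as $p\downarrow0$. By (F2), at continuity points $x,x'>0$,
$$\frac{V_+(x)}{V_+(x')}=\lim_{p\downarrow0}\frac{\sum_ke^{-pk}\,\mathbb P(M_k\le x)}{\sum_ke^{-pk}\,\mathbb P(M_k\le x')}.$$
So $\mu$ determines $\kappa_+$ up to a constant. Applying this to $-Z$ gives $\kappa_-$.

*Case (b).* By reflection assume $\theta>0$, so that $e^{\theta H}$ is $\mu$-integrable. Let $\varsigma$ be the time of the first jump of $\tilde Z$ larger than $1$. The compensation formula gives
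$$\infty>\mathbb E\big[e^{\theta\tilde Z_\varsigma};\varsigma\le\tilde T\big]=\mathbb E\int_0^{\varsigma\wedge\tilde T}e^{\theta\tilde Z_t}dt\cdot\int_{(1,\infty)}e^{\theta y}\tilde\nu(dy).$$
Hence $\tilde\Psi(\theta)$ is finite. By dominated and monotone convergence, (2.3) holds at $z=\theta$ for both models. For $Z$ it gives $\mathbb Ee^{\theta Y}=1$, and for $\tilde Z$ it then gives $\tilde\Psi(\theta)=0$. Thus $\tilde Z$ satisfies (b) with the same $\theta$.

Under (b) the process drifts to $-\infty$, so $V_+$ is proportional to the distribution function of $M_\infty$. This determines $\kappa_+$.

The Esscher transform with exponent $\Psi(\theta+\cdot)$ drifts to $+\infty$. Its descending renewal function $v$ is bounded, and by (2.1) the Laplace transform of $dv$ is proportional to $1/\kappa_-(\theta+\lambda)$. By (F3),
$$e^{\theta Z_t}\,v(x+Z_t)\,\mathbf 1_{\{\inf_{u\le t}Z_u\ge-x\}}$$
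is a martingale. It is bounded by $v(\infty)e^{\theta H}$ up to time $T$. With the probability measure $\mu^\theta=e^{\theta Y}\mu$, optional stopping gives
$$v(x)=\int v(x+Y)\mathbf 1_{\{L\ge-x\}}\,d\mu^\theta.$$
Under $\mu^\theta$ the variable $e^{-\theta Y}$ is nonconstant with mean one, so sums of independent copies of $Y$ tend to $+\infty$. Iterating the last identity shows that $v(x)/v(\infty)$ is the probability that a chain of independent $\mu^\theta$-candles never goes below $-x$. This determines $\kappa_-$ on $(\theta,\infty)$ up to a constant, and hence everywhere by analyticity. □

**Remark 2.2.** If $Z$ is not monotone and has all exponential moments, then $\Psi(x)\to\infty$ as $x\to\pm\infty$. So either $Z$ is centered, and oscillates, or $\Psi$ has a nonzero real root. Monotone processes are a true exception, because their candles are functions of the close. For such a $Z$ and an independent Poisson(1) time $T$, the same candle law arises from $\tilde\Psi=e^\Psi-1$ and $\tilde T=1$. We do not treat processes that drift to $\pm\infty$ and have no nonzero root.

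## 3. Estimation of integrals of the Lévy measure

We return to (1.1) and observe the candles for $k=1,\dots,n$. Put $T_k=\tau(k)-\tau(k-1)$, $R_k=H_k-L_k$ and $\mathbb E_{k-1}=\mathbb E[\,\cdot\mid\mathcal F_{\tau(k-1)}]$. Fix $a>0$ and $K\ge1$.

**Conditions 3.1.**

1. $\sigma^2+\int x^2e^{10a|x|}\nu(dx)\le K$, and $-\operatorname{Re}\Psi(iu)\ge(u^2\wedge1)/K$ for all real $u$.
2. There is an unknown $\theta\in[-a,a]$ such that either $\theta\ne0$ and $\Psi(\theta)=0$, or $\theta=0$ and $\mathbb EZ_1=0$.
3. $\mathbb E[T_k^2+e^{10aR_k}]\le K$ for all $k$.

**Remark 3.1.** The non-lattice bound in the first condition holds for some $K$ whenever $\sigma>0$ or $\nu$ has a nonzero absolutely continuous part.

The third condition holds for some $K$ if $\lambda=\max\Psi(\pm60a)$ is finite and $\sup_k\mathbb Ee^{\lambda T_k}<\infty$, whatever the dependence between $Z$ and $\tau$. Indeed, for $p=\pm20a$,
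$$\sup_{t\le T}e^{pZ_t}\le\Big(\sup_te^{3pZ_t-t\Psi(3p)}\Big)^{1/3}e^{\lambda T/3},$$
and the first factor is square integrable by Doob's maximal inequality. Taking $a$ small, the conditions thus cover every centered $Z$ with a nonzero Lévy density and some exponential moment, run on a stationary Cox–Ingersoll–Ross clock.

Below, $c,C>0$ are constants depending only on $a$ and $K$, unless stated otherwise. Set
$$\gamma=\theta\wedge0,\qquad\ell_\theta(x)=\int_0^xe^{-\theta y}dy,\qquad\Phi(z)=\frac{\Psi(z)}{z(z-\theta)}.$$
The next lemma supplies estimating equations that do not involve the law of the clock. It is proved in Appendix A.

**Lemma 3.2.** *Under Conditions 3.1 there are a nondecreasing function $h\ge0$ on $[0,\infty)$ and functions $\Phi_\pm$, analytic and bounded by $C$ on $|\operatorname{Re}z|<3a$, with the following properties.*

*(i) On this strip $\Phi=c_0\Phi_+\Phi_-$ and $|\Phi|\le C$. Moreover, $\Phi(0)\ge c$.*

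*(ii) For $x\ge0$, $\mathbb E_{k-1}[h(x-Y_k);H_k\le x]=h(x)$ and $\mathbb E_{k-1}\ell_\theta(x-Y_k)=\ell_\theta(x)$.*

*(iii) We have $h=h_0+g$, where $h_0=A+B\ell_\theta$ with $|A|\le C$ and $0<B\le C$, and where $e^{\gamma x}|g(x)|\le Ce^{-\eta x}$. Here $\eta=\eta(a,K)\in(0,a/2]$.*

*(iv) Define*
$$q_k(z)=\int_{Y_k}^0e^{zx}\ell_\theta(x-Y_k)\,dx,\qquad J_k(z)=\int_{Y_k}^{H_k}e^{zx}h(x-Y_k)\,dx.$$
*Then $\mathbb E_{k-1}[\Phi_+(z)J_k(z)-q_k(z)]=0$ for $|\operatorname{Re}z|<2a$, and $\mathbb E_{k-1}[q_k(0)-\Phi(0)T_k]=0$.*

*For the process $-Z$, the roles of $\theta$ and $\Phi_+(z)$ are played by $-\theta$ and $\Phi_-(-z)$.*

We now replace expectations by averages. Let $\mu_n[\cdot]$ denote the average over the $n$ candles, and let
$$P_nf(x)=\mu_n[f(x-Y);H\le x],\qquad x\ge0.$$
Let $\hat\theta$ be the root in $[-2a,2a]$ of $t\mapsto\mu_n[\ell_t(-Y)]$, and define
$$\hat h=\lim_{k\to\infty}P_n^k\ell_{\hat\theta},\qquad\hat J_+(z)=\mu_n\Big[\int_Y^He^{zx}\hat h(x-Y)\,dx\Big],$$
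$$\hat q(z)=\mu_n\Big[\int_Y^0e^{zx}\ell_{\hat\theta}(x-Y)\,dx\Big]=\frac{\mu_n[e^{zY}]-1}{z(z-\hat\theta)}.$$
Let $\hat J_-(z)$ be the value at $-z$ of the function $\hat J_+$ computed from the reflected candles $(-H_k,-Y_k,-L_k)$. Lemma 3.2 suggests estimating $\bar\zeta_n\Phi$ by
$$\hat\Phi(z)=\frac{\hat q(z)^2}{\hat q(0)}\cdot\frac{\hat J_+(0)\,\hat J_-(0)}{\hat J_+(z)\,\hat J_-(z)}.\tag{3.1}$$

A clock that depends on $Z$ can force the returns onto a lattice, and then $\hat q$ has zeros on the imaginary axis. We avoid them by averaging over circles. Let $r(u)$ be the smallest $r\in[0,a/2]$ that maximizes $\min_{|z-iu|=r}|\mu_n[e^{zY}]-1|$, and set
$$\hat\psi_n(u)=iu(iu-\hat\theta)\int_0^1\hat\Phi\big(iu+r(u)e^{2\pi it}\big)\,dt.\tag{3.2}$$
Set $\hat\psi_n(u)=0$ if any step is undefined.

**Theorem 3.3.** *Assume Conditions 3.1 and let $\varepsilon>0$. There are $C$ and $n_0$, depending only on $(a,K,\varepsilon)$, and events $\Omega_n$ for $n\ge n_0$, such that $\mathbb P(\bar\zeta_n\ge1/K,\ \Omega_n^c)\le\varepsilon$ and*
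$$\mathbb E\Big[\mathbf 1_{\Omega_n}\int_{-U}^U|\hat\psi_n(u)-\bar\zeta_n\Psi(iu)|^2du\Big]\le\frac{CU^7}n,\qquad1\le U\le n^{1/4}.$$

The proof is given in Section 4. Let $\mathcal H$ be the set of functions $\varphi(x)=\int e^{iux}\tilde\varphi(u)du$ in the unit ball of the Sobolev space $H^5(\mathbb R)$ with $\varphi(0)=\varphi'(0)=0$. As in [10], the parameter of interest is
$$\breve\beta(\varphi)=\tfrac12\sigma^2\varphi''(0)+\int\varphi\,d\nu=\int\tilde\varphi(u)\Psi(iu)\,du.$$
We estimate it by
$$\hat\beta_n(\varphi)=\int_{|u|\le n^{1/4}}\tilde\varphi(u)\,\hat\psi_n(u)\,du.$$

For the density, fix $\alpha>0$, a compact interval $I$, and a bounded open interval $I'\supset I$ whose closure excludes $0$. Let $\mathcal M(\alpha,a,K)$ be the class of models satisfying Conditions 3.1 in which $\nu$ has a density $s$ on $I'$ with $\alpha$-Hölder norm at most $K$. Take a smooth compactly supported kernel $\mathsf k$ of order greater than $\alpha$, and put
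$$\delta=n^{-1/(2\alpha+7)},\qquad\varphi_x(y)=\delta^{-1}\mathsf k\big((y-x)/\delta\big),\qquad\hat s_n(x)=\hat\beta_n(\varphi_x).$$

**Corollary 3.4.** *For each $\varepsilon>0$ there is a constant $C$ such that, for all large $n$ and uniformly over the models satisfying Conditions 3.1,*
$$\mathbb P\Big(\bar\zeta_n\ge1/K,\ \sup_{\varphi\in\mathcal H}|\hat\beta_n(\varphi)-\bar\zeta_n\breve\beta(\varphi)|>Cn^{-1/2}\Big)\le\varepsilon.$$
*Likewise, uniformly over $\mathcal M(\alpha,a,K)$,*
$$\mathbb P\Big(\bar\zeta_n\ge1/K,\ \|\hat s_n-\bar\zeta_ns\|_{L^2(I)}>Cn^{-\alpha/(2\alpha+7)}\Big)\le\varepsilon.$$

*Proof.* Let $\mathcal E(u)=\hat\psi_n(u)\mathbf 1_{\{|u|\le n^{1/4}\}}-\bar\zeta_n\Psi(iu)$. Sum Theorem 3.3 over dyadic ranges of $|u|$. For $|u|>n^{1/4}$, use $|\Psi(iu)|\le C(1+u^2)$, $\mathbb E\bar\zeta_n^2\le K$, and the rapid decay of $\tilde{\mathsf k}$ together with $\delta n^{1/4}\ge n^{3/28}$. This gives
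$$\mathbb E\,\mathbf 1_{\Omega_n}\!\int\frac{|\mathcal E(u)|^2}{(1+u^2)^5}du\le\frac Cn,\qquad\mathbb E\,\mathbf 1_{\Omega_n}\!\int|\tilde{\mathsf k}(\delta u)\mathcal E(u)|^2du\le\frac C{n\delta^7}.$$
The first claim follows from the Cauchy–Schwarz and Markov inequalities. For the second, use Plancherel's identity in $x$ and the bias bound $|\int\varphi_x\,d\nu-s(x)|\le C\delta^\alpha$ on $I$. □

The factor $\bar\zeta_n$ only fixes the unit of business time, and it cancels in ratios. We do not address limit laws or adaptation to $\alpha$.

## 4. Proof of the risk bound

Put $\epsilon=\eta/5$ and $\Delta_tf(x)=f(x+t)-f(x)$. Let $\xi_0=n^{-1}\sum_{k\le n}d_k$, where for $x\ge0$
$$\begin{aligned}d_k(x)&=\big[h(x-Y_k)\mathbf 1_{\{H_k\le x\}}-h(x)\big]-\big[h_0(x-Y_k)-h_0(x)\big]\\&=g(x-Y_k)\mathbf 1_{\{H_k\le x\}}-g(x)-h_0(x-Y_k)\mathbf 1_{\{H_k>x\}}.\end{aligned}\tag{4.1}$$
These are martingale differences by Lemma 3.2(ii). The next two lemmas are proved in Appendices B and C.

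**Lemma 4.1.** *For $0<t\le1$,*
$$\mathbb E\sup_{x\ge0}e^{2(\gamma+2\epsilon)x}\xi_0(x)^2\le\frac Cn,\qquad\mathbb E\int_0^\infty e^{2(\gamma+2\epsilon)x}(\Delta_t\xi_0)^2dx\le\frac{Ct}n.$$

**Lemma 4.2.** *Consider a random walk whose step law gives mass at least $c_1>0$ to each of $(c_1,\infty)$ and $(-\infty,-c_1)$. Let $G$ be its Green operator when it is killed on leaving $[0,\infty)$. For every $\lambda>0$ there is $C=C(c_1,\lambda)$ such that*
$$\sup G|f|\le C\sup e^{\lambda x}|f(x)|,\qquad\int_0^\infty e^{-\lambda x}(G|f|)^2dx\le C\int_0^\infty e^{\lambda x}f^2dx.$$

*Proof of Theorem 3.3.*

**Step 1: a regular event.** Let $\Omega_n'$ be the event on which $1/K\le\bar\zeta_n\le\Lambda$, $\mu_n[e^{10aR}]\le\Lambda$, and
$$|\mu_n[\ell_\theta(-Y)]|+\Big|\frac1n\sum_kq_k(0)-\Phi(0)\bar\zeta_n\Big|+\sup_xe^{(\gamma+2\epsilon)x}|\xi_0(x)|\le\frac\Lambda{\sqrt n}.$$
The first two terms are averages of martingale differences with bounded second moments. By Lemma 4.1 and Markov's inequality, we can choose $\Lambda$ so that $\mathbb P(\bar\zeta_n\ge1/K,(\Omega_n')^c)\le\varepsilon/2$. From now on we work on $\Omega_n'$ with $n$ large, let constants depend on $\Lambda$, and write $\mathbb E'$ for expectation restricted to $\Omega_n'$.

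We have $n^{-1}\sum q_k(0)\ge c$ and $q_k(0)\le Y_k^2e^{a|Y_k|}$. With the moment bound, this gives $\mu_n(|Y|>c)\ge c$. Hence $t\mapsto\mu_n[\ell_t(-Y)]$ has derivative at most $-c$ on $[-2a,2a]$. So $\hat\theta$ exists and
$$|\hat\theta-\theta|\le Cn^{-1/2}\le\epsilon.\tag{4.2}$$

Under $\mu_n$, the variable $\ell_{\hat\theta}(-Y)$ has mean zero, first absolute moment at least $c$, and second moment at most $C$. Therefore $\mu_n(Y>c)\ge c$ and $\mu_n(Y<-c)\ge c$. Put $\hat\gamma=\hat\theta\wedge0$. By Cauchy–Schwarz, bounds of the same form hold under the probability measure $e^{\hat\gamma Y}\mu_n$.

Let $w(x)=e^{\hat\gamma x}$ and $G_n=\sum_{k\ge0}P_n^k$. Since $H\ge Y$, the operator $f\mapsto wP_n(f/w)$ is dominated by the kernel of the killed walk with steps $-Y$ drawn from $e^{\hat\gamma Y}\mu_n$. Lemma 4.2 gives
$$\sup wG_n|f|\le C\sup e^{\epsilon x}w|f|,\qquad\int_0^\infty e^{-\epsilon x}(wG_n|f|)^2dx\le C\int_0^\infty e^{\epsilon x}(wf)^2dx.\tag{4.3}$$
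Note that $e^{\epsilon x}w(x)\le e^{(\gamma+2\epsilon)x}$.

**Step 2: the error of $\hat h$.** Put $\tilde h=A+B\ell_{\hat\theta}+g$. Because $\mu_n[\ell_{\hat\theta}(x-Y)]=\ell_{\hat\theta}(x)$,
$$\xi:=P_n\tilde h-\tilde h=\xi_0-B\,\mu_n\big[(\ell_{\hat\theta}-\ell_\theta)(x-Y);H>x\big].$$
Each function averaged in the last term is supported in $[0,R]$. Its supremum and total variation are at most $Cn^{-1/2}e^{2aR}$. Together with Lemma 4.1, this yields
$$\sup e^{\epsilon x}w|\xi|\le Cn^{-1/2},\qquad\mathbb E'\int_0^\infty e^{\epsilon x}(w\,\Delta_t\xi)^2dx\le Ct/n.\tag{4.4}$$

By telescoping, $P_n^k\tilde h\to\tilde h+G_n\xi$. We also compute this limit term by term.

- The function $P_n\ell_{\hat\theta}-\ell_{\hat\theta}$ is bounded with compact support. By (4.3), the limit $\hat h$ exists.
- We have $P_n^kg\to0$, because $G_n|g|<\infty$.
- If $\hat\theta\le0$, then $\mu_n[Y]\ge0$, the walk is killed a.s., and $P_n^k1\to0$. If $\hat\theta>0$, the identity $1=\hat\theta\ell_{\hat\theta}(x)+e^{-\hat\theta x}$ and Lemma 4.2 give $P_n^k1\to\hat\theta\hat h$.

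Thus, with $c_+=B+A(\hat\theta\vee0)$,
$$D:=c_+\hat h-h=B(\ell_{\hat\theta}-\ell_\theta)+G_n\xi.$$

To control the increments of $D$, observe that
$$\Delta_tP_nf(x)=P_n\Delta_tf(x)+\mu_n[f(x+t-Y);\,x<H\le x+t].$$
Every partial sum of $G_n\xi$ is bounded by $Cn^{-1/2}/w$. Induction on the partial sums therefore gives $|\Delta_tG_n\xi|\le G_n(|\Delta_t\xi|+\chi_t)$, where
$$w(x)\chi_t(x)=Cn^{-1/2}\mu_n[e^{\hat\gamma Y};\,x<H\le x+t].$$
By Jensen's inequality, $\int_0^\infty e^{\epsilon x}(w\chi_t)^2dx\le Ct/n$. From (4.2)–(4.4) we conclude that, for $0<t\le1$,
$$|D(x)|\le\frac{Ce^{2ax}}{\sqrt n},\qquad\mathbb E'\int_0^\infty e^{-4ax}(\Delta_tD)^2dx\le\frac{Ct}n.\tag{4.5}$$

**Step 3: the error of $\hat J_\pm$.** For $z=v+iu$ with $|v|\le a$, let $N_+=c_+\Phi_+\hat J_+-\hat q$. Then
$$N_+=\frac1n\sum_k(\Phi_+J_k-q_k)+\Big(\frac1n\sum_kq_k-\hat q\Big)+\Phi_+\,\mu_n\Big[e^{zY}\int_0^{H-Y}e^{zy}D(y)\,dy\Big].$$
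Since $h$ and $\ell_\theta$ are monotone, integration by parts gives $(1+|u|)(|J_k|+|q_k|)\le Ce^{4aR_k}$. By Lemma 3.2(iv), the first term thus has second moment at most $C/(n(1+u^2))$. Integration by parts and (4.2) bound the second term by $Cn^{-1/2}/(1+|u|)$.

For the third term, fix a candle and let $f(y)=e^{vy}D(y)\mathbf 1_{[0,H-Y]}(y)$. By the first bound in (4.5),
$$\|f\|_2^2\le\frac{Ce^{7aR}}n,\qquad\|\Delta_tf\|_2^2\le Ce^{7aR}\Big(\frac tn+\int_0^\infty e^{-4ax}(\Delta_tD)^2dx\Big).$$
Plancherel's identity gives, for $U\ge1$,
$$\int_{-U}^U(1+u^2)\Big|\int e^{iuy}f(y)dy\Big|^2du\le C\|f\|_2^2+CU^2\|\Delta_{1/U}f\|_2^2.$$
Multiply by $e^{2vY}$, average over the candles, and apply Jensen's inequality and (4.5). Altogether,
$$\mathbb E'\int_{-U}^U(1+u^2)|N_+(v+iu)|^2du\le\frac{CU}n,\qquad|v|\le a,\quad U\ge1.\tag{4.6}$$
Intersect $\Omega_n'$ with its analogue for the reflected candles, enlarging $\Lambda$ so that the probability bound of Step 1 is kept. Then (4.6) also holds for the analogous function $N_-=c_-\Phi_-\hat J_--\hat q$.

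Let $N^*(u)=\max_\pm\sup_{|z-iu|\le a/2}|N_\pm(z)|$. By analyticity, $N^*(u)^2$ is at most a constant times the integral of $|N_+|^2+|N_-|^2$ over the disc $|z-iu|\le a$. Hence
$$\mathbb E'\Big[\int_{-U}^U(1+u^2)N^*(u)^2du+\sup_{|u|\le U}(1+u^2)N^*(u)^2\Big]\le\frac{CU}n.\tag{4.7}$$
Let $\Omega_n$ be the part of $\Omega_n'$ on which $(1+u^2)N^*(u)\le n^{-1/16}$ for all $|u|\le n^{1/4}$. By (4.7), $\mathbb P(\Omega_n'\setminus\Omega_n)\le Cn^{-1/8}\le\varepsilon/2$.

**Step 4: division.** The functions $F_u(z)=\mu_n[e^{(iu+z)Y}]-1$ are analytic and bounded by $C$ on $|z|<a$. Moreover,
$$\Big|\frac1a\int_{-a/2}^{a/2}F_u(iy)\,dy\Big|\ge\mu_n\Big[1-\Big|\frac{\sin(aY/2)}{aY/2}\Big|\Big]\ge c.$$
By Montel's theorem, they lie in a fixed compact family of analytic functions, none identically zero. The functional $F\mapsto\max_{r\le a/2}\min_{|z|=r}|F(z)|$ is continuous on this family, and it is positive because zeros are isolated. It is therefore bounded below. Thus $|\hat q|\ge c/(1+u^2)$ on the circle used in (3.2). Also $\hat q(0)=\Phi(0)\bar\zeta_n+O(n^{-1/2})\ge c$.

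Put $e_\pm=N_\pm/\hat q$. On $\Omega_n$, for $|u|\le n^{1/4}$, we have $|e_\pm|\le1/2$ on the circle and at $0$. At these points $c_\pm\Phi_\pm\hat J_\pm=\hat q\,(1+e_\pm)\ne0$, so (3.1) becomes
$$\hat\Phi(z)=\frac{\hat q(0)}{\Phi(0)}\,\Phi(z)\,\frac{(1+e_+(0))(1+e_-(0))}{(1+e_+(z))(1+e_-(z))}.$$
The mean of $\Phi$ over the circle is $\Phi(iu)$. Consequently
$$|\hat\psi_n(u)-\bar\zeta_n\Psi(iu)|\le C(1+u^2)\big(n^{-1/2}+N^*(0)+(1+u^2)N^*(u)\big).$$
Squaring, integrating and applying (4.7) completes the proof. □

## 5. Optimality of the rate for the Lévy density

**Theorem 5.1.** *Fix $\alpha$, $I$ and $I'$. If $a$ is small enough and $K$ is large enough, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde s_n}\ \sup_{\mathcal M(\alpha,a,K)}\mathbb P\Big(\bar\zeta_n\ge1/K,\ \|\tilde s_n-\bar\zeta_ns\|_{L^2(I)}>cn^{-\alpha/(2\alpha+7)}\Big)>0,$$
*where the infimum is over all estimators based on $n$ candles.*

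*Proof.* By reflection and scaling, assume $I\subset(0,1)$. Let $Z$ be centered, with $\sigma^2=2$ and with a Lévy density $s\le2\epsilon_0$ supported in $(0,1)$, where $\epsilon_0$ is a small constant. Write $\mathcal Lf(\lambda)=\int_0^\infty e^{-\lambda x}f(x)dx$. Constants in this proof do not depend on $a$ or $K$.

**Step 1: the clock.** Let $T=\inf\{t:\overline Z_t-Z_t\ge2\}$, and define $\tau(1),\tau(2),\dots$ by applying this rule afresh in each period. Interpolate by
$$\tau(k-1+t)=\tau(k)\wedge\Big(\tau(k-1)+\frac t{1-t}\Big),\qquad0\le t<1.$$
This is a continuous time change, and the candles are i.i.d. The time $T$ has uniformly exponential tails, since $\mathbb P(Z_1<-2)\ge c$. As $Z$ has no negative jumps, $Y=H-2$. The candle is therefore equivalent to the pair $L'=L+2\in[0,2]$ and $R'=H-L'\ge0$.

**Step 2: the law of a candle.** Let $\rho(x)=\int_x^\infty(y-x)s(y)dy$ for $x\ge0$, and $\rho=0$ for $x<0$. Then $\Psi(-\lambda)=\lambda^2(1+\mathcal L\rho(\lambda))$. Here $\kappa_-(\lambda)=\lambda$, so $V_+$ is proportional to the function $W$ with $\mathcal LW(\lambda)=1/\Psi(-\lambda)$. Explicitly,
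$$W(0)=0,\qquad W'(0)=1,\qquad W''=v:=\sum_{k\ge1}(-\rho)^{*k}.$$
Since $\rho$ is supported in $[0,1]$ and has total variation $O(\epsilon_0)$,
$$|v(x)|\le C\epsilon_0e^{-x},\qquad\int e^x|dv(x)|\le C\epsilon_0.\tag{5.1}$$

Fix $0<y<2$ and $x\ge y$. If $Z$ hits $y-2$ by time $T$, its maximum at that moment is at most $y$. Stopping the martingale in (F3) at the earlier of this hitting time and $T$ gives
$$W(x)=W(x+2-y)\,\mathbb P(L'\le y)+\mathbb E[W(x+2-H);\,L'>y,\,H\le x].\tag{5.2}$$
Taking $x=y$ shows that $\mathbb P(L'\le y)=W(y)/W(2)$.

Let $\mathcal W=\mathcal L[W(2+\cdot)]$. Multiplying (5.2) by $e^{-\lambda x}$ and integrating over $x>y$ gives
$$\mathbb E[e^{-\lambda H};L'>y]=\frac1{\mathcal W(\lambda)}\int_y^\infty e^{-\lambda x}W(x)dx-e^{-\lambda y}\frac{W(y)}{W(2)}.$$
Put $m=W'(2)/W(2)$ and $f(x)=v(2+x)/W(2)$, so that $\lambda^2\mathcal W=W(2)(\lambda+m+\mathcal Lf)$. Differentiating in $y$, we find that $(L',R')$ has the law
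$$\frac1{W(2)}\big[\pi(y)\,\delta_0(dx)+W(y)\,j(x)\,dx\big]dy,\tag{5.3}$$
where
$$\pi=W'-mW,\qquad\mathcal Lj=\frac{m^2+(m-\lambda)\mathcal Lf}{\lambda+m+\mathcal Lf}.$$

**Step 3: bounds for this law.** By (5.1), $W'=1+O(\epsilon_0)$ and $m=\frac12+O(\epsilon_0)$. On $[0,2]$ we have $\pi'=-\frac12+O(\epsilon_0)$ and $\pi(2)=0$. Hence $W(y)\asymp y$ and $\pi(y)\asymp2-y$ there.

By the intermediate value theorem, $\lambda+m+\mathcal Lf(\lambda)$ has a zero $-m_*$ with $m_*\in[0.4,0.6]$. This function then factors as $(\lambda+m_*)(1-\mathcal Lf_*(\lambda))$, where
$$f_*(x)=\int_x^\infty e^{m_*(y-x)}f(y)dy=O(\epsilon_0e^{-x}).$$
With $e_t(x)=e^{-tx}$, it follows that
$$j=\big(m^2e_{m_*}+(m+m_*)\,e_{m_*}*f-f\big)*\sum_{k\ge0}f_*^{*k}=\big(m^2+O(\epsilon_0)\big)e_{m_*}.\tag{5.4}$$
In particular, Conditions 3.1 hold if $10a<0.4$ and $K$ is large.

**Step 4: perturbations.** Let $0\le s_0\le\epsilon_0$ be smooth, supported in $(0,1)$, and equal to $\epsilon_0$ on $I$. Let $s=s_0+F'''$, where $F$ is smooth and supported in $I$, with $|F'''|\le\epsilon_0$. Put $\Gamma=\|F\|_\infty$, and mark by a subscript $0$ the objects belonging to $s_0$.

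We have $\rho=\rho_0+F'$. With $v^\sharp=v+v_0+v*v_0$, the resolvent identity gives
$$v-v_0=-F'-F*dv^\sharp,\qquad W'-W_0'=-F-F*v^\sharp.$$
Hence $|W'-W_0'|\le C\Gamma$ everywhere. Since $F'=0$ on $[1,\infty)$, (5.1) gives $|v-v_0|\le C\Gamma e^{-x}$ there. It follows that
$$|m-m_0|\le C\Gamma,\quad|f-f_0|\le C\Gamma e^{-x},\quad|W-W_0|(y)\le C\Gamma y,\quad|\pi-\pi_0|(y)\le C\Gamma(2-y).$$
The formula for $\mathcal Lj$ also gives
$$j=(m^2e_m+2m\,e_m*f-f)*\sum_{k\ge0}(-e_m*f)^{*k}.$$
This expression is Lipschitz in $(m,f)$ for the convolution algebra norm $\sup e^{x/3}|\cdot|+\int e^{x/3}|\cdot|\,dx$. So $|j-j_0|\le C\Gamma e^{-x/3}$. By (5.4), $j_0\ge ce^{-0.6x}$, and therefore $\int(j-j_0)^2/j_0\le C\Gamma^2$. Substituting these estimates in (5.3), the two candle laws satisfy
$$\chi^2(\mu_s,\mu_{s_0})\le C\Gamma^2.\tag{5.5}$$

**Step 5: testing.** Let $\delta=n^{-1/(2\alpha+7)}$, fix a nonzero smooth bump $\phi$, and take
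$$F_\omega(x)=c_1\delta^{\alpha+3}\sum_i\omega_i\,\phi\big((x-x_i)/\delta\big),\qquad\omega_i\in\{0,1\},$$
with a number of order $1/\delta$ of disjoint bumps in $I$. For large $n$, the models with densities $s_\omega=s_0+F_\omega'''$ belong to $\mathcal M(\alpha,a,K)$.

The Varshamov–Gilbert bound [21, Lemma 2.9] provides at least $e^{c/\delta}$ vectors $\omega$, including $0$, whose densities are at mutual $L^2(I)$ distance at least $cc_1\delta^\alpha$. By (5.5), the Kullback–Leibler divergence of each $n$-sample from that of $s_0$ is at most $Cc_1^2n\delta^{2\alpha+6}=Cc_1^2/\delta$.

Let $\zeta_\omega=\mathbb E_\omega T=\mathbb E_\omega Y^2/\operatorname{Var}Z_1$. The variance does not depend on $\omega$, so (5.5) gives $|\zeta_\omega-\zeta_0|\le C\delta^{\alpha+3}$. The functions $\zeta_\omega s_\omega$ are thus also separated by a multiple of $\delta^\alpha$. For small $c_1$, [21, Theorem 2.5] yields the lower bound for estimating them. Finally, $\bar\zeta_n-\zeta_\omega=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\delta^\alpha)$ uniformly in $\omega$, and $\zeta_\omega\ge2/K$ for large $K$. □

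## Appendix A: The estimating equations

*Proof of Lemma 3.2.* (i) The function $\Phi(z)$ is the second divided difference of $\Psi$ at $0,\theta,z$, and hence an average of $\Psi''/2$. On $|\operatorname{Re}z|<10a$ we have $|\Psi''|\le K$. For real $v$ in this strip, Cauchy–Schwarz gives $\Psi''(v)\ge\Psi''(0)^2/\Psi''(-v)\ge c$. So $|\Phi|\le C$ on the strip, and $\Phi\ge c$ at its real points.

Normalize $\kappa_\pm(a)=1$. Then $|\kappa_\pm(\lambda)|\le C(1+|\lambda|)$ for $\operatorname{Re}\lambda\ge0$, and (2.2) at $z=i$ gives $c_0\ge c$. Vigon's identity [23] (for random walks, [9, XII.3]) states that the Lévy measure $\Pi_+$ of $\kappa_+$ satisfies
$$c_0\,\Pi_+((x,\infty))=\int_{[0,\infty)}\nu((x+y,\infty))\,dV_-(y).$$
For $x\ge1$ the right side is at most $Ke^{-10ax}$. Therefore $\kappa_+$, and likewise $\kappa_-$, extends analytically to $\operatorname{Re}\lambda>-5a$ with the bound $C(1+|\lambda|)$. The identity (2.2) extends to $|\operatorname{Re}z|<5a$.

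Let $\theta^+=\theta\vee0$. Then $\kappa_+(-\theta^+)=0$, by (2.2) if $\theta>0$ and by (F2) otherwise. Similarly $\kappa_-(\gamma)=0$. Define
$$\Phi_+(z)=\frac{\kappa_+(-z)}{\theta^+-z},\qquad\Phi_-(z)=\frac{\kappa_-(z)}{z-\gamma}.$$
These functions are analytic and positive at real points. They are bounded by $C$, using the maximum principle near the removable singularities. By (2.2), $\Phi=c_0\Phi_+\Phi_-$. Concavity gives $\kappa_+(-4a)\le-1$, and $\kappa_-(4a)\ge1$, so we also have $c_0\le\Psi(4a)\le C$.

(ii) Let $h(x)=\int_{[0,x]}e^{-\gamma(x-y)}dV_+(y)$. Then
$$\int_0^\infty e^{zx}h(x)dx=\frac1{z(z-\theta)\Phi_+(z)},\qquad\operatorname{Re}z<\gamma.\tag{A.1}$$
In particular $h(x)\le Ce^{2ax}$. By (2.1), $e^{\gamma x}h(x)$ is an ascending renewal function of the Esscher transform with exponent $\Psi(\gamma+\cdot)$, whose mean is $\Psi'(\gamma)\le0$. Hence, by (F3), $h(x-Z_t)\mathbf 1_{\{\overline Z_t\le x\}}$ is a $\mathbb P$-martingale. So is $\ell_\theta(x-Z_t)$. Apply optional stopping at $T_k$ to the process restarted at $\tau(k-1)$. The moment bound on $R_k$ justifies this.

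(iii) We use a contour shift in the manner of Stone [20]. For $|v|\le2a$,
$$\operatorname{Re}\Psi(v+iu)=\Psi(v)-\Big[\frac{\sigma^2u^2}2+\int e^{vy}(1-\cos uy)\,\nu(dy)\Big].$$
The bracket is at least $c(u^2\wedge1)$. To see this, discard the jumps larger than a big constant in absolute value, and compare with the case $v=0$ using the first of Conditions 3.1.

Since $\Phi$ is Lipschitz on this strip and $\Phi(v)\ge c$, there is $u_0\ge c$ such that $|\Phi(v+iu)|\ge c$ for $|u|\le u_0$. On the strip
$$\mathcal S=\{\gamma-2\eta\le\operatorname{Re}z\le\theta^++2\eta\}$$
we have $\Psi(v)\le C\eta$. For small $\eta$, this gives $|\Psi(v+iu)|\ge c$ on $\mathcal S$ when $|u|\ge u_0$. Therefore
$$1/|\Phi_+|=c_0|\Phi_-|/|\Phi|\le C(1+|z|)^2\quad\text{on }\mathcal S.$$

Extend $h$ by zero to $x<0$. Let $\Upsilon$ be the sum of two independent uniform variables on $[0,1]$, and let $0<\delta\le1$. On $\mathcal S$ we have $|\mathbb Ee^{-z\delta\Upsilon}|\le C(1\wedge|\delta z|^{-2})$. Invert the transform of $x\mapsto\mathbb Eh(x+\delta\Upsilon)$ on the left edge of $\mathcal S$, using (A.1), and move the contour to the right edge. For $x\ge-2$ this gives
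$$\mathbb Eh(x+\delta\Upsilon)=\mathbb Eh_0(x+\delta\Upsilon)+O(\delta^{-1}e^{-2\eta x}).$$
Here $h_0=A+B\ell_\theta$ comes from the residues at $0$ and $\theta$. Explicitly, $B=1/\Phi_+(\theta)$, and $-A$ is the divided difference of $1/\Phi_+$ at $0$ and $\theta$. Both are bounded by $C$.

By monotonicity, $h(x)$ lies between the smoothed values at $x-2\delta$ and at $x$. Also $h_0'(x)\le Ce^{-\gamma x}$ for $x\ge-2$. Hence
$$e^{\gamma x}|h(x)-h_0(x)|\le C(\delta+\delta^{-1}e^{-2\eta x}).$$
Take $\delta=e^{-\eta x}$.

(iv) Direct integration gives
$$q_k(z)=\frac{e^{zY_k}-1+z\,\ell_\theta(-Y_k)}{z(z-\theta)},$$
and $\mathbb E_{k-1}\ell_\theta(-Y_k)=0$. For $-2a<\operatorname{Re}z<\gamma$, multiply the first identity of (ii) by $e^{zx}$ and integrate. This gives
$$\mathbb E_{k-1}J_k(z)=(\mathbb E_{k-1}e^{zY_k}-1)\int_0^\infty e^{zx}h(x)dx.$$
Now (A.1) and analytic continuation prove the first claim.

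Finally, $q_k(0)=f(Y_k)$, where $f(y)=(e^{\theta y}-1-\theta y)/\theta^2$, read as $y^2/2$ if $\theta=0$. The process $f(Z_t)-\Phi(0)t$ is a martingale, and optional stopping proves the second claim. □

## Appendix B: A maximal inequality

*Proof of Lemma 4.1.* The second expression in (4.1) and Lemma 3.2(iii) give
$$e^{\gamma x}|d_k(x)|\le Ce^{2aR_k-\eta x}.\tag{B.1}$$
Let $F_k$ be the sum of the four nondecreasing functions that appear in the first expression in (4.1). The oscillation of $d_k$ over any interval is at most the increment of $F_k$. The essential point is that $F:=\mathbb E_{k-1}F_k=2(h+h_0)$ is deterministic.

Fix an integer $j\ge0$, work on $[j,j+1]$, multiply all functions by $e^{\gamma j}$, and put $\rho=e^{-\eta j}$. The increment of $F$ over this interval is now at most $C$. We may assume that $F$ is continuous: insert an interval at each of its jumps, and interpolate $d_k$ and $F_k$ linearly across it.

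At level $m$, divide the interval into $2^m$ cells with equal $F$-increments. The oscillation $O_k$ of $d_k$ over a cell satisfies $\mathbb E_{k-1}O_k\le C2^{-m}$ and, by (B.1), $\mathbb EO_k^5\le C\rho^5$. Hölder's inequality gives
$$\mathbb E_{k-1}O_k^2\le C2^{-3m/4}(\mathbb E_{k-1}O_k^5)^{1/4}.$$
By Rosenthal's inequality [13, Theorem 2.12], the increment of $\xi_0$ over the cell has $L^4$ norm at most
$$C\big(n^{-1/2}2^{-3m/8}\rho^{5/8}+n^{-3/4}\rho\big).\tag{B.2}$$
The same bound holds for $n^{-1}\sum_k(O_k-\mathbb E_{k-1}O_k)$. Taking the maximum over the cells multiplies (B.2) by at most $2^{m/4}$.

Sum these bounds over $m\le M$, where $2^M\asymp\sqrt n/\rho$. Within a cell of level $M$, the oscillation of $\xi_0$ is at most $C2^{-M}+n^{-1}\sum_k(O_k-\mathbb E_{k-1}O_k)$. At the left endpoint, $\|\xi_0(j)\|_2\le C\rho n^{-1/2}$. Undoing the multiplication by $e^{\gamma j}$, we obtain
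$$\Big\|\sup_{[j,j+1]}e^{\gamma j}|\xi_0|\Big\|_2\le Cn^{-1/2}e^{-5\eta j/8}.$$
Since $2\epsilon<5\eta/8$, summing over $j$ proves the first claim.

For the second claim, note that
$$\int_j^{j+1}(\Delta_td_k)^2dx\le2t\,\big(F_k(j+2)-F_k(j)\big)\sup_{[j,j+2]}|d_k|\le Ct(1+j)\,e^{4aR_k}e^{-(2\gamma+\eta)j}.$$
Use the orthogonality of martingale differences, and sum over $j$, recalling that $4\epsilon<\eta$. □

## Appendix C: A Green function bound

*Proof of Lemma 4.2.* Each ladder step, ascending or descending, exceeds $c_1$ in size with probability at least $c_1$. So the expected number of ladder points in any interval of length $y$ is at most $C(1+y)$.

Split a surviving path that ends in $[0,y]$ at the first time it attains its minimum. That point is the starting point or a strict descending ladder point, and it lies in $[0,y]$. From there, consider the expected number of visits within distance $y$ above this level before the walk goes below it. By time reversal, this equals the expected number of weak ascending ladder points in $[0,y]$ of a walk started at $0$. Hence $G\mathbf 1_{[0,y]}\le C(1+y)^2$, and so $G(e^{-\lambda\,\cdot})\le C$. This proves the first inequality.

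The adjoint $G^*$ in $L^2(dx)$ is the Green operator of the walk with opposite steps, so also $G^*(e^{-\lambda\,\cdot})\le C$. By Cauchy–Schwarz,
$$(G|f|)^2\le G(e^{-\lambda\,\cdot})\,G(e^{\lambda\,\cdot}f^2).$$
Integrating against $e^{-\lambda x}dx$ and passing to the adjoint proves the second inequality. □
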